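# Sharp stability and the large-sample limit of the spectral flow on the manifold of SPD matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we analyze the spectra along the geodesic path between two symmetric positive-definite (SPD) kernel matrices. Katz, Lederman and Talmon showed that if the two eigenbases are $\epsilon$-close, then the eigenvalues follow log-linear trajectories up to $\mathcal O(\epsilon)$, with a constant that blows up as certain spectral gaps close. We prove the gap-free bound $\epsilon+\kappa\epsilon^2$, where $\kappa$ is the smaller of the two condition numbers, and we show that it is optimal. We then treat sampled multimodal data directly, with no assumption on the eigenvectors. In the interior of the path, the influence of the measurement-specific variables decays faster than any power of the sample size $n$. The path between the affinity matrices converges to a family of kernels on the common manifold alone. On products of spheres this family is exactly log-linear, and the error is $\exp(-\Theta(n^{1/d}\log n))$, where $d$ is the larger dimension of the two observed manifolds.

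## 1 Introduction

When two sensors observe the same phenomenon, each of them also records effects that the other does not see. Separating the shared variables from these effects is a basic task in multimodal data analysis.

Katz, Lederman and Talmon [1] approach this task by joining the kernel matrices $\mathbf K_1$ and $\mathbf K_2$ of the two datasets by a geodesic path $\gamma(t)$ of SPD matrices. Their *eigenvalue flow diagram* displays the logarithms of the eigenvalues of $\gamma(t)$ against $t$. In their experiments, common components appear as straight lines and the other components fall steeply.

The theory in [1] explains part of this picture. A common eigenvector with eigenvalues $\mu_1,\mu_2$ is an eigenvector of $\gamma(t)$ with eigenvalue $\mu_1^{1-t}\mu_2^t$ [1, Proposition 5.1]. The main estimate [1, Proposition 5.3] extends this to two eigenbases at distance $\epsilon$. If the ratios $\ell^k=\mu_2^k/\mu_1^k$ of corresponding eigenvalues lie in $[1/c,c]$, then the residual is $\mathcal O(\epsilon)$, with a constant depending on $c^t$ and on
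$$1\big/\min_i\big(\mu_1^i\min_{j\ne i}|\ell^i-\ell^j|\big).$$
This gives no information when two ratios coincide. For a non-common eigenvector, the general result says only that it is not an eigenvector of $\gamma(t)$ [1, Proposition 5.5], and a further analysis is left open.

We make four contributions. (i) We determine the worst-case residual in the main estimate of [1], removing the gaps and the ratio bound. We also give a version, with the best constant, in which only one vector is nearly common. (ii) We prove that the geodesic path suppresses the measurement-specific variables at a super-polynomial rate, for arbitrary smooth measurement functions and dependent latent variables. (iii) We find the large-sample limit of the path between the affinity matrices. For product measurements with equal scales, it is the affinity matrix of the hidden common samples times an exponential in $t$. (iv) On products of spheres, we prove upper and lower bounds on the error that match up to the constant in the exponent.

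## 2 Related work

The perturbation argument in [1] follows Shnitzer, Wu and Talmon [2, Theorem 4]. It expands the eigenvectors of $\mathbf K_1^{-1/2}\mathbf K_2\mathbf K_1^{-1/2}$, which is where the gaps enter. The numerical conditioning of the matrix geometric mean is studied in [3]. Recently, Arbel, Steinerberger and Talmon [4] considered the different path $\mathbf K_1^{1-t}\mathbf K_2^t$. They proved that log-linearity generically forces a common eigenvector, with a stability estimate for the principal singular vectors. The theorems of [1, 2, 4] mentioned above concern a fixed pair of matrices. To our knowledge, the large-sample behavior of the geodesic path has not been determined before.

Other methods have been analyzed in the common manifold model. Alternating diffusion [5, 6] recovers the common manifold from a product of kernels. Convex combinations of Laplacians are studied in [7]. Graph filters that extract the measurement-specific variables are studied in [8], with polynomial rates and shrinking kernel scales.

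Our tools are classical. The geodesic is an average of harmonic means [9], and harmonic means have a variational description [10]. The idea behind Section 6 is the relation between harmonic means and intersections of operator ranges [11]. We make it quantitative using local polynomial reproduction [12]. Rates of the form $\exp(-cn^{1/d}\log n)$ are familiar from Gaussian kernel interpolation [12, 13].

## 3 Preliminaries

### 3.1 On the geodesic path between SPD matrices

Throughout, $0<t<1$ and $\tau=\min(t,1-t)$. We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semi-definite. The affine-invariant geodesic between two SPD matrices is
$$\mathbf A\#_t\mathbf B=\mathbf A^{1/2}(\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2})^t\mathbf A^{1/2}.$$
Let $\mathbf A!_s\mathbf B=((1-s)\mathbf A^{-1}+s\mathbf B^{-1})^{-1}$. Then [9, 10]
$$\mathbf A\#_t\mathbf B=\int_0^1\mathbf A!_s\mathbf B\,d\nu_t(s),\qquad d\nu_t(s)=\frac{\sin\pi t}{\pi}s^{t-1}(1-s)^{-t}ds,\tag{1}$$
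$$f^\top(\mathbf A!_s\mathbf B)f=\min_{u+w=f}\Big\{\frac{u^\top\mathbf Au}{1-s}+\frac{w^\top\mathbf Bw}{s}\Big\},\tag{2}$$
and $\nu_t$ is a probability measure. These formulas extend $\#_t$ to positive semi-definite matrices, and they imply the following standard properties.

- The mean is *monotone* in both arguments.
- It is *superadditive*: $(\mathbf A+\mathbf A')\#_t(\mathbf B+\mathbf B')\succeq\mathbf A\#_t\mathbf B+\mathbf A'\#_t\mathbf B'$.
- It commutes with the *congruence* $\mathbf A\mapsto\mathbf X\mathbf A\mathbf X^\top$ for invertible $\mathbf X$.
- It acts entrywise on diagonal matrices, and $(a\mathbf A)\#_t(b\mathbf A)=a^{1-t}b^t\mathbf A$ for $a,b\ge0$.

### 3.2 Diffusion maps kernels

Let $\mathbf W$ be an $n\times n$ SPD matrix with positive entries. The two-step normalization of diffusion maps [14], in the symmetric form used in [1], produces the matrix $\mathbf K$ with entries
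$$K_{ij}=\frac{W_{ij}}{n\sqrt{q_ir_iq_jr_j}},\qquad q_i=\frac1n\sum_jW_{ij},\qquad r_i=\frac1n\sum_j\frac{W_{ij}}{q_j}.\tag{3}$$
It satisfies $\|\mathbf K\|=1$, and it is unchanged when $\mathbf W$ is multiplied by a positive scalar.

## 4 Problem formulation

We use the model of [1], without requiring isometry. Let $\mathcal M_x,\mathcal M_y,\mathcal M_z$ be compact smooth submanifolds of Euclidean spaces, of positive dimension and possibly with boundary. The hidden samples $\omega_i=(x_i,y_i,z_i)$ are drawn independently from a density on $\Omega=\mathcal M_x\times\mathcal M_y\times\mathcal M_z$ that lies between two positive constants. The three coordinates may be dependent.

We observe $g(x_i,y_i)$ and $h(x_i,z_i)$, where $g$ and $h$ are smooth embeddings into Euclidean spaces. For fixed scales $\varepsilon_1,\varepsilon_2>0$, put
$$w_1(\omega,\omega')=e^{-\|g(x,y)-g(x',y')\|^2/\varepsilon_1},\qquad w_2(\omega,\omega')=e^{-\|h(x,z)-h(x',z')\|^2/\varepsilon_2}.$$
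The affinity matrices $\mathbf W_l=[w_l(\omega_i,\omega_j)]_{i,j=1}^n$, $l=1,2$, are almost surely SPD. Let $\mathbf K_l$ be their normalizations (3). We consider the two paths
$$\gamma(t)=\mathbf K_1\#_t\mathbf K_2,\qquad\Gamma(t)=\mathbf W_1\#_t\mathbf W_2.$$
We speak of *product measurements* if $g(x,y)=(x,y)$ and $h(x,z)=(x,z)$, up to distance-preserving maps.

The letters $c,C$ denote positive constants that depend only on this model, and never on $n$ or $t$. Any further dependence is shown by a subscript. Our goal is to describe the two paths in terms of the common samples $x_i$.

## 5 The eigenvalue flow diagram

In this section $\mathbf K_1,\mathbf K_2$ are arbitrary SPD matrices, $\gamma(t)=\mathbf K_1\#_t\mathbf K_2$, and $\kappa$ is the smaller of their condition numbers. All proofs are deferred to Appendix A.

### 5.1 Illustrative toy example

Let $\mathbf K_1=\operatorname{diag}(1,1/\kappa)$ and $\mathbf K_2=uu^\top+\rho(\mathbf I-uu^\top)$, where $u=(\cos\theta,\sin\theta)^\top$ and $0<\rho\le1/\kappa$. The eigenbases differ by a rotation, so their distance is $\epsilon=2\sin(\theta/2)$. Both leading eigenvalues equal $1$. As $\rho\to0$,
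$$\gamma(t)\to(u^\top\mathbf K_1^{-1}u)^{t-1}uu^\top.$$
For $v=(1,0)^\top$ this gives
$$\|\gamma(t)v-v\|^2\to\sin^2\theta+\cos^2\theta\,\Big(1-\big(1+(\kappa-1)\sin^2\theta\big)^{t-1}\Big)^2.\tag{4}$$
Thus the eigenvector turns by about $\epsilon$, and the eigenvalue drops by an amount of order $\min\{1,(\kappa-1)\epsilon^2\}$.

### 5.2 Analysis

The example is the worst case in every dimension.

**Theorem 5.1.**

*(a) Let $v\in\mathbb R^n$, $\mu_1,\mu_2>0$ and $\mu_t=\mu_1^{1-t}\mu_2^t$. Then*
$$\frac{\|\gamma(t)v-\mu_tv\|}{\mu_t}\le\frac{\kappa+1}{2\sqrt\kappa}\left(\frac{\|\mathbf K_1v-\mu_1v\|}{\mu_1}+\frac{\|\mathbf K_2v-\mu_2v\|}{\mu_2}\right).$$

*(b) Let $\|\mathbf K_l\|\le1$, and let $\mathbf K_l=\mathbf V_l\mathbf M_l\mathbf V_l^\top$ be eigenvalue decompositions with eigenpairs $(\mu_l^k,v_l^k)$. Put $\epsilon=\|\mathbf V_2-\mathbf V_1\|$ and $\mu_t^k=(\mu_1^k)^{1-t}(\mu_2^k)^t$. Then, for every $k$,*
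$$\|\gamma(t)v_1^k-\mu_t^kv_1^k\|\le\min\{1,\ \epsilon+\mu_t^k\kappa\epsilon^2\}.$$

*(c) For every $t$ and $\kappa$, neither the constant in (a) nor the coefficient of $\epsilon$ in (b) can be decreased. For given $\kappa$ and $\epsilon\le1/2$, the supremum of the residual in (b) is at least $c_t\min\{1,\epsilon+\kappa\epsilon^2\}$.*

Part (b) is the setting of [1, Proposition 5.3]. The first-order constant is now $1$, and the bound holds for all $\epsilon$. Since $\gamma(t)$ is symmetric, it has an eigenvalue within the stated distance of $\mu_t^k$. Part (a) assumes nothing about the remaining eigenvectors.

**Remark 5.2.** By (b) and (c), closeness of the eigenbases guarantees a small residual exactly when $\kappa\epsilon^2$ is small. The kernels of Section 4 have norm $1$ and trace at most $C$, so $\kappa\ge cn$. Hence even $\epsilon\approx n^{-1/2}$, the natural size of a sampling error, is not enough. Sampled data require a different argument.

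One such argument rests on the next proposition. It shows that the log-linear law needs only linear independence of the components, and not orthogonality.

**Proposition 5.3.** *Let $\mathbf F\in\mathbb R^{n\times m}$ satisfy $\mathbf F^\top\mathbf F\succeq\sigma^2\mathbf I$ with $\sigma>0$. Let $\Lambda_1,\Lambda_2$ be nonnegative diagonal matrices with $0\preceq\mathbf K_l-\mathbf F\Lambda_l\mathbf F^\top\preceq\delta\mathbf I$. Then, with $\eta=\delta/\sigma^2$,*
$$\mathbf F\Lambda_1^{1-t}\Lambda_2^t\mathbf F^\top\preceq\gamma(t)\preceq\mathbf F(\Lambda_1+\eta\mathbf I)^{1-t}(\Lambda_2+\eta\mathbf I)^t\mathbf F^\top+\delta\mathbf I.$$

In the upper bound, a column of $\mathbf F$ that is absent from $\mathbf K_2$ is damped by the factor $\eta^t$.

## 6 Common manifold learning

We return to the model of Section 4. The first result covers the path $\gamma(t)$ exactly as it is defined in [1].

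**Theorem 6.1.** *Let $p\ge1$. With probability at least $1-C_p/n$, the following holds for all $t\in(0,1)$, both for $\mathbf M=n\gamma(t)$ and for $\mathbf M=\Gamma(t)$. There is a positive semi-definite kernel $k_{n,t}$ on $\mathcal M_x$, with $\|k_{n,t}\|_{C^r}\le C_r$ for every $r$, such that*
$$\max_{i,j}|M_{ij}-k_{n,t}(x_i,x_j)|\le C_p\,n^{-p\tau}.$$
*Consequently, if $v$ is an eigenvector of $\mathbf M/n$ with eigenvalue $\mu$ and $\|v\|^2=n$, then there is a function $f$ on $\mathcal M_x$ with*
$$\|f\|_{C^r}\le C_r/\mu,\qquad\max_i|v_i-f(x_i)|\le C_p\,n^{-p\tau}/\mu.$$

So every eigenvector whose eigenvalue is not small is essentially a smooth function of the common variable. The uniform smoothness is essential, since any vector is some function of the distinct points $x_i$. In contrast, the entries of the linear interpolation $(1-t)\mathbf W_1+t\mathbf W_2$ depend on $y$ and $z$ at order one for every $n$.

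For the path $\Gamma(t)$ we can identify the limit.

**Theorem 6.2.** *There are deterministic smooth kernels $k_t$ on $\mathcal M_x$, independent of the sampling density, such that almost surely, for every $t\in(0,1)$,*
$$\Gamma(t)\succeq[k_t(x_i,x_j)]_{i,j=1}^n\quad\text{for all }n,\qquad\max_{i,j}|\Gamma(t)_{ij}-k_t(x_i,x_j)|\xrightarrow[n\to\infty]{}0.$$
*For product measurements with $\varepsilon_1=\varepsilon_2=\varepsilon$,*
$$k_t(x,x')=\alpha^{1-t}\beta^t\,e^{-\|x-x'\|^2/\varepsilon}.$$
*Here $\alpha$ is the infimum of $\sum_{i,j}f_if_je^{-\|y'_i-y'_j\|^2/\varepsilon}$ over finite families $y'_i\in\mathcal M_y$ and real weights with $\sum_if_i=1$, and $\beta$ is defined in the same way from $\mathcal M_z$.*

In the product case, let $\mathbf W_x=[e^{-\|x_i-x_j\|^2/\varepsilon}]$. By Weyl's inequality, all eigenvalues of $\Gamma(t)/n$ are within $o(1)$ of those of $\alpha^{1-t}\beta^t\mathbf W_x/n$. If $\alpha\beta>0$, the limiting diagram therefore consists of parallel straight lines that come from the common manifold only.

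If $\mathcal M_y$ lies on a sphere of radius $\rho$, then expanding the exponential shows that $\alpha\ge e^{-2\rho^2/\varepsilon}$. On the other hand, $\alpha=0$ for an interval, because the Gaussian reproducing kernel space of an interval contains no nonzero constant [15].

Next, we determine the rate. Suppose that the measurements are product measurements and that each of $\mathcal M_x,\mathcal M_y,\mathcal M_z$ is a product of round spheres. This includes circles and flat tori. The radii and the two scales are arbitrary.

Let $e_0=1,e_1,\dots$ be the products of spherical harmonics on $\mathcal M_x$, orthonormal for the uniform probability measure. Viewed as functions on $\Omega$ with its uniform probability measure, they are eigenfunctions of the integral operators of $w_1$ and $w_2$. Denote the eigenvalues by $a_k,b_k>0$, and define the exactly log-linear family
$$\mathbf G(t)_{ij}=\sum_{k\ge0}a_k^{1-t}b_k^t\,e_k(x_i)e_k(x_j).$$
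Put $d_1=\dim(\mathcal M_x\times\mathcal M_y)$, $d_2=\dim(\mathcal M_x\times\mathcal M_z)$, $d=\max(d_1,d_2)$, and
$$R_l=n^{1/d_l}\log n,\qquad R=\min(R_1,R_2)=n^{1/d}\log n.$$

**Theorem 6.3.** *In this setting, with probability at least $1-C/n$, for all $t\in(0,1)$ we have $\Gamma(t)\succeq\mathbf G(t)$ and*
$$c\big(e^{-CtR_2}+e^{-C(1-t)R_1}\big)\le\max_{i,j}|\Gamma(t)_{ij}-\mathbf G(t)_{ij}|\le Ce^{-c\tau R}.$$

For fixed $t$ the error is therefore $\exp(-\Theta(n^{1/d}\log n))$. If $d_1=d_2$, it lies between $ce^{-C\tau R}$ and $Ce^{-c\tau R}$ for all $t$. On a logarithmic scale, the non-common part then falls from both ends of the path with a slope of order $n^{1/d}\log n$.

The normalization (3) can be included in two ways: after the interpolation, or before it together with a small ridge.

**Corollary 6.4.** *In the setting of Theorem 6.3, the following hold with probability at least $1-C/n$.*

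*(a) Let $\varepsilon_1=\varepsilon_2$ and $\tau R\ge C$. The normalization (3) of $\Gamma(t)$ is within $Ce^{-c\tau R}$, in operator norm, of the normalization of $\mathbf W_x$, which is the diffusion maps kernel of the hidden samples $x_i$.*

*(b) Let each of the pairs $(x,y)$ and $(x,z)$ be uniformly distributed. For all $t\in(0,1)$ and $(\log n)/n\le\delta\le1$,*
$$\Big\|(\mathbf K_1+\delta\mathbf I)\#_t(\mathbf K_2+\delta\mathbf I)-\frac{\mathbf G(t)}{n\,a_0^{1-t}b_0^t}\Big\|\le C\Big(\delta^\tau+\sqrt{\frac{\log n}{n\delta}}\Big).$$

## 7 Conclusions

We found the optimal stability bound for nearly common eigenvectors along the geodesic path, and saw that no bound of this kind can account for sampled kernels. A direct analysis shows that the path removes the measurement-specific variables far below the scale $n^{-1/2}$ of sampling errors. For product measurements with equal scales, and for arbitrary scales on products of spheres, what remains of the path between the affinity matrices is exactly log-linear.

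The results have three limitations. First, for the normalized kernels without a ridge we prove suppression of the measurement-specific variables, but not that the common eigenvalues stay away from zero. Second, the kernel scales are fixed, and the matching rates are proved only on products of spheres. Third, the theorems concern the exact geodesic, and not the fixed-rank approximation that [1] uses for numerical stability.

## References

1. O. Katz, R. R. Lederman and R. Talmon, Spectral flow on the manifold of SPD matrices for multimodal data processing, arXiv:2009.08062.
2. T. Shnitzer, H.-T. Wu and R. Talmon, Spatiotemporal analysis using Riemannian composition of diffusion operators, arXiv:2201.08530.
3. B. Iannazzo, The geometric mean of two matrices from a computational viewpoint, arXiv:1201.0101.
4. A. Arbel, S. Steinerberger and R. Talmon, Complex interpolation of matrices with an application to multi-manifold learning, arXiv:2604.14118.
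5. R. R. Lederman and R. Talmon, Learning the geometry of common latent variables using alternating-diffusion, *Appl. Comput. Harmon. Anal.* 44 (2018).
6. R. Talmon and H.-T. Wu, Latent common manifold learning with alternating diffusion: analysis and applications, *Appl. Comput. Harmon. Anal.* 47 (2019).
7. R. R. Coifman, N. F. Marshall and S. Steinerberger, A common variable minimax theorem for graphs, arXiv:2107.14747.
8. S. Yoffe, A. Moscovich and A. Jaffe, Spectral graph filtering for modality-specific representation learning, arXiv:2402.18741.
9. F. Kubo and T. Ando, Means of positive linear operators, *Math. Ann.* 246 (1980).
10. W. N. Anderson and G. E. Trapp, Shorted operators II, *SIAM J. Appl. Math.* 28 (1975).
11. P. A. Fillmore and J. P. Williams, On operator ranges, *Adv. Math.* 7 (1971).
12. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
13. T. Karvonen and Y. Suzuki, Approximation in Hilbert spaces of the Gaussian and related analytic kernels, arXiv:2209.12473.
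14. R. R. Coifman and S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (2006).
15. I. Steinwart, D. Hush and C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, *IEEE Trans. Inform. Theory* 52 (2006).
16. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
17. H. Q. Minh, P. Niyogi and Y. Yao, Mercer's theorem, feature maps, and smoothing, *COLT*, 2006.
18. L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
19. T. Tao and V. Vu, Random matrices: universality of ESDs and the circular law, *Ann. Probab.* 38 (2010).

## Appendix A. Proofs

### Proof of Theorem 5.1

Put $\mathbf A=\mathbf K_1/\mu_1$ and $\mathbf B=\mathbf K_2/\mu_2$, so that $\gamma(t)=\mu_t\,\mathbf A\#_t\mathbf B$. Define
$$\mathbf S_s=s\mathbf A+(1-s)\mathbf B,\qquad\Pi_s=s\mathbf A\mathbf S_s^{-1},\qquad\Theta=\int_0^1\Pi_s\,d\nu_t(s).$$
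Since $\mathbf A\mathbf S_s^{-1}\mathbf B=\mathbf B\mathbf S_s^{-1}\mathbf A=\mathbf A!_s\mathbf B$, we have $\Pi_s\mathbf B=s\,\mathbf A!_s\mathbf B$ and $(\mathbf I-\Pi_s)\mathbf A=(1-s)\,\mathbf A!_s\mathbf B$. By (1),
$$\gamma(t)/\mu_t-\mathbf I=\Theta(\mathbf B-\mathbf I)+(\mathbf I-\Theta)(\mathbf A-\mathbf I),\qquad0\preceq\mu_t\Theta\mathbf B\preceq\gamma(t).\tag{5}$$

**(a)** By (5), it suffices to bound $\|\Pi_s\|$ and $\|\mathbf I-\Pi_s\|$ by $(\kappa+1)/(2\sqrt\kappa)$. By symmetry, assume that $\mathbf A$ has condition number $\kappa$. Both matrices have the form $\mathbf A^{1/2}\mathbf X\mathbf A^{-1/2}$ with $0\preceq\mathbf X\preceq\mathbf I$. Such an $\mathbf X$ is a convex combination of orthogonal projections, so we may assume that it is one.

Wielandt's inequality [16, Section 7.4] states that for $u\perp w$,
$$|u^\top\mathbf Aw|\le\frac{\kappa-1}{\kappa+1}\|\mathbf A^{1/2}u\|\,\|\mathbf A^{1/2}w\|.$$
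Hence $\|\mathbf A^{1/2}(u+w)\|^2\ge\frac{4\kappa}{(\kappa+1)^2}\|\mathbf A^{1/2}u\|^2$. Taking $u$ in the range of $\mathbf X$ and $w$ in its kernel gives the bound.

**(b)** Take $\mu_l=\mu_l^k$. The bound $1$ holds because $0\preceq\gamma(t)\preceq\mathbf I$ and $0<\mu_t\le1$.

For a diagonal matrix $\mathbf M\succeq0$, subtracting $\frac12\|\mathbf M\|\mathbf I$ from $\mathbf M$ shows that
$$\|\mathbf V_1\mathbf M\mathbf V_1^\top-\mathbf V_2\mathbf M\mathbf V_2^\top\|\le\epsilon\|\mathbf M\|.$$
Suppose that $\mathbf B$ has condition number $\kappa$. Put $\mathbf B_0=\mathbf V_1\mathbf M_2\mathbf V_1^\top/\mu_2$ and $\Pi_s^0=s\mathbf A(s\mathbf A+(1-s)\mathbf B_0)^{-1}$. Since $\mathbf A$ and $\mathbf B_0$ commute, $\Pi_s^0$ is symmetric and $0\preceq\Pi_s^0\preceq\mathbf I$. Moreover,
$$\Pi_s-\Pi_s^0=\Pi_s^0(\mathbf B_0-\mathbf B)(1-s)\mathbf S_s^{-1},\qquad\text{so}\qquad\|\Pi_s-\Pi_s^0\|\le\epsilon\|\mathbf B\|\|\mathbf B^{-1}\|=\kappa\epsilon.$$
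If instead $\mathbf A$ has condition number $\kappa$, apply the same argument to $\mathbf I-\Pi_s$ with the roles of the two matrices exchanged. In both cases $\|\Theta-\Theta_0\|\le\kappa\epsilon$ for some symmetric $\Theta_0$ with $0\preceq\Theta_0\preceq\mathbf I$.

Let $w=v_1^k-v_2^k$, so that $\|w\|\le\epsilon$. We have $(\mathbf A-\mathbf I)v_1^k=0$ and $(\mathbf B-\mathbf I)v_1^k=(\mathbf B-\mathbf I)w$. By (5),
$$\gamma(t)v_1^k-\mu_tv_1^k=(\mu_t\Theta\mathbf B-\mu_t\Theta_0)w-\mu_t(\Theta-\Theta_0)w.$$
Both $\mu_t\Theta\mathbf B$ and $\mu_t\Theta_0$ lie between $0$ and $\mathbf I$, so their difference has norm at most $1$. This proves (b).

**(c)** The two claims about (b) follow from (4). For the coefficient of $\epsilon$, let $\theta\to0$. For the supremum, use $1-(1+x)^{t-1}\ge c_t\min(1,x)$ for $x\ge0$.

For the constant in (a), let $\mathbf D=\operatorname{diag}(1,1/\kappa)$ and let $\mathbf P$ be the orthogonal projection onto $(1,1)^\top$. For small $\rho>0$ and $u\in\mathbb R^2$, take
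$$\mathbf K_1=\begin{pmatrix}1&0\\0&\mathbf D\end{pmatrix},\qquad\mathbf K_2=\begin{pmatrix}1&u^\top\\u&\mathbf D^{1/2}\big(\rho\mathbf P+\rho^{-1}(\mathbf I-\mathbf P)\big)\mathbf D^{1/2}\end{pmatrix},$$
with $v=(1,0,0)^\top$ and $\mu_1=\mu_2=1$. The bracket in (a) equals $\|u\|$, and by (5) the residual vector is $\Theta\binom0u$.

Let $u\to0$ along a fixed direction, and then let $\rho\to0$. The lower right block of $\Theta$ tends to $\mathbf D^{1/2}\mathbf P\mathbf D^{-1/2}$, whose norm is $(\kappa+1)/(2\sqrt\kappa)$. Choosing the direction that attains this norm proves the claim. ∎

### Proof of Proposition 5.3

Let the columns of $\mathbf F_\perp$ be an orthonormal basis of the orthogonal complement of the range of $\mathbf F$. Then $\mathbf X=[\mathbf F,\mathbf F_\perp]$ is invertible, and $\mathbf I\preceq\sigma^{-2}\mathbf F\mathbf F^\top+\mathbf F_\perp\mathbf F_\perp^\top$. Therefore
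$$\mathbf X(\Lambda_l\oplus0)\mathbf X^\top\preceq\mathbf K_l\preceq\mathbf X\big((\Lambda_l+\eta\mathbf I)\oplus\delta\mathbf I\big)\mathbf X^\top.$$
Now apply monotonicity, congruence and the formula for diagonal matrices. ∎

### Proof of Theorem 6.1

*Step 1: a projection formula.* Let $(\mathbf A,\mathbf B)$ be $(\mathbf W_1,\mathbf W_2)$ or $(n\mathbf K_1,n\mathbf K_2)$, so that $\mathbf M=\mathbf A\#_t\mathbf B$. The Gaussian kernel has the smooth feature map $u\mapsto\text{const}\cdot e^{-2\|\cdot-u\|^2/\varepsilon}$ into $L^2$. Hence $\mathbf W_1$ and $\mathbf W_2$ are the Gram matrices of smooth maps $\phi_1(x,y)$ and $\phi_2(x,z)$ into Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$.

For $n\mathbf K_l$, we divide $\phi_l$ by $\sqrt{qr}$, where
$$q(\omega)=\frac1n\sum_jw_l(\omega,\omega_j),\qquad r(\omega)=\frac1n\sum_j\frac{w_l(\omega,\omega_j)}{q(\omega_j)}.$$
These functions depend on the same variables as $\phi_l$. They are at least $\min w_l>0$, and their derivatives are bounded independently of the sample. So in both cases every derivative of $\phi_l$ is bounded by a deterministic constant.

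On $\mathcal H_1\oplus\mathcal H_2$, define
$$\|(f_1,f_2)\|_s^2=\frac{\|f_1\|^2}{1-s}+\frac{\|f_2\|^2}{s},\qquad\xi_s=((1-s)\phi_1,\ s\phi_2),\qquad\psi=(\phi_1,-\phi_2).$$
The map $\xi_s$ and its derivatives are bounded in $\|\cdot\|_s$, uniformly in $s$. Let $\mathcal N_n$ be the span of $\psi(\omega_1),\dots,\psi(\omega_n)$. Let $Q_{s,n}$ be the orthogonal projection with kernel $\mathcal N_n$ for the inner product $\langle\cdot,\cdot\rangle_s$.

Substituting $u=(1-s)f+f'$ and $w=sf-f'$ in (2) gives
$$f^\top(\mathbf A!_s\mathbf B)f=\min_{f'\in\mathbb R^n}\Big\|\sum_if_i\xi_s(\omega_i)+\sum_if'_i\psi(\omega_i)\Big\|_s^2=\Big\|Q_{s,n}\sum_if_i\xi_s(\omega_i)\Big\|_s^2.$$
By (1),
$$M_{ij}=\int_0^1\langle Q_{s,n}\xi_s(\omega_i),Q_{s,n}\xi_s(\omega_j)\rangle_s\,d\nu_t(s).\tag{6}$$

*Step 2: the samples nearly span $\psi(\Omega)$.* Let $\eta_n=\sup_\omega\operatorname{dist}(\psi(\omega),\mathcal N_n)$, in the unweighted norm. We claim that $\eta_n\le C_pn^{-p}$ with probability at least $1-C_p/n$.

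Let $D=\dim\Omega$, and cover $\Omega$ by finitely many smoothly embedded copies of $[0,1]^D$. Fix an integer $p'\ge2Dp$ and a tensor grid in $(0,1)^D$ with $p'$ nodes in each direction. Interpolation on this grid by polynomials of degree less than $p'$ in each variable is uniquely solvable. By continuity, it remains so, with uniformly bounded Lagrange functions, when each node moves within a small ball.

Split each cube into $J^D$ equal subcubes, where $J=\lfloor n^{1/(2D)}\rfloor$, and place rescaled balls in every subcube. There are at most $C_p\sqrt n$ balls, each of probability at least $c_p/\sqrt n$. So every ball contains a sample, except with probability $C_p\sqrt n\,e^{-c_p\sqrt n}$.

On each subcube, interpolate $\psi$ at one sample from each ball. The interpolant takes values in $\mathcal N_n$, and the interpolation reproduces Taylor polynomials of degree $p'-1$. Hence $\eta_n\le C_pJ^{-p'}\le C_pn^{-p}$.

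*Step 3: removing $y$ and $z$.* Fix $y_0\in\mathcal M_y$ and $z_0\in\mathcal M_z$. Put $\xi_s^0(x)=\xi_s(x,y_0,z_0)$ and
$$k_{n,t}(x,x')=\int_0^1\langle Q_{s,n}\xi_s^0(x),Q_{s,n}\xi_s^0(x')\rangle_s\,d\nu_t(s).\tag{7}$$
This kernel is positive semi-definite. It has the required derivative bounds because $Q_{s,n}$ is a contraction.

Since $\phi_1$ does not depend on $z$ and $\phi_2$ does not depend on $y$,
$$\xi_s(x,y,z)-\xi_s^0(x)=(1-s)\big[\psi(x,y,z)-\psi(x,y_0,z)\big]-s\big[\psi(x,y,z)-\psi(x,y,z_0)\big].\tag{8}$$
Thus $\|Q_{s,n}(\xi_s(\omega)-\xi_s^0(x))\|_s\le2\eta_n(s(1-s))^{-1/2}$, and this norm is also at most $C$. Comparing (6) with (7) and using $\min(1,u)\le u^\tau$, we get
$$|M_{ij}-k_{n,t}(x_i,x_j)|\le C\eta_n^\tau\int_0^1(s(1-s))^{-\tau/2}\,d\nu_t(s).$$
For $t\le1/2$ the integral is at most $t\int_0^1s^{t/2-1}(1-s)^{-3/4}ds\le C$. The case $t\ge1/2$ is symmetric. This proves the first assertion.

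For the second, take $f(x)=(n\mu)^{-1}\sum_jk_{n,t}(x,x_j)v_j$ and use $\sum_j|v_j|\le n$. ∎

### Proof of Theorem 6.2

We keep the notation above, with $(\mathbf A,\mathbf B)=(\mathbf W_1,\mathbf W_2)$. The feature maps are now deterministic. Let $\mathcal N$ be the closed span of $\psi(\Omega)$, and let $Q_s$ be the $\langle\cdot,\cdot\rangle_s$-orthogonal projection with kernel $\mathcal N$. Define $k_t$ by (7) with $Q_s$ in place of $Q_{s,n}$.

By (8), $Q_s\xi_s(\omega)=Q_s\xi_s^0(x)$. Since $\mathcal N_n\subset\mathcal N$, the operator $P_{s,n}=Q_{s,n}-Q_s$ is an orthogonal projection. By (6),
$$\Gamma(t)_{ij}-k_t(x_i,x_j)=\int_0^1\langle P_{s,n}\xi_s(\omega_i),P_{s,n}\xi_s(\omega_j)\rangle_s\,d\nu_t(s).$$
This matrix is positive semi-definite, and its entries are bounded by $\int\sup_\omega\|P_{s,n}\xi_s(\omega)\|_s^2\,d\nu_t(s)$.

Almost surely the samples are dense in $\Omega$, and then $\bigcup_n\mathcal N_n$ is dense in $\mathcal N$. For each $s$, the continuous functions $\|P_{s,n}\xi_s(\cdot)\|_s^2\le1$ therefore decrease to zero, uniformly by Dini's theorem. Dominated convergence gives the limit.

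For product measurements with equal scales, we may take $\phi_1=\phi_x(x)\otimes\phi_y(y)$ and $\phi_2=\phi_x(x)\otimes\phi_z(z)$, where $\phi_x,\phi_y,\phi_z$ are Gaussian feature maps. Let $\mathcal H_x$ be the closed span of $\phi_x(\mathcal M_x)$, and let $\mathcal H_y^\circ$ be the closed span of the differences $\phi_y(y)-\phi_y(y')$. The component $u_y$ of $\phi_y(y)$ orthogonal to $\mathcal H_y^\circ$ is the same for all points of $\mathcal M_y$. It is the point of least norm in the closed affine hull of $\phi_y(\mathcal M_y)$, so $\|u_y\|^2=\alpha$. Define $\mathcal H_z^\circ$ and $u_z$ in the same way.

Taking differences of $\psi$ in $y$ and in $z$ shows that $\mathcal N$ contains $(\mathcal H_x\otimes\mathcal H_y^\circ)\oplus(\mathcal H_x\otimes\mathcal H_z^\circ)$. It follows that $\mathcal N$ is the orthogonal sum of this space and $\{(f'\otimes u_y,-f'\otimes u_z):f'\in\mathcal H_x\}$. For a finite sum $f=\sum_if_i\phi_x(x'_i)$ we obtain
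$$\Big\|Q_s\sum_if_i\xi_s^0(x'_i)\Big\|_s^2=\min_{f'\in\mathcal H_x}\Big\{\frac{\alpha\|(1-s)f+f'\|^2}{1-s}+\frac{\beta\|sf-f'\|^2}{s}\Big\}=(\alpha!_s\beta)\|f\|^2.$$
Integrating with (1) gives the formula for $k_t$. ∎

### Proof of Theorem 6.3

We start with an inequality of Remez type. It is of a classical kind, and we include a short proof.

**Lemma A.1.** *Let $\Omega$ be a product of spheres. Let $P$ be a polynomial of degree at most $L$, where $L\ge1$, that does not vanish identically on $\Omega$. Then, for all $u>0$,*
$$\Pr\big(|P(\omega_1)|\le u^{4L}\max_\Omega|P|\big)\le Cu.$$

*Proof.* Let $T\neq0$ be a trigonometric polynomial of degree at most $L$ in one variable. Then $|T(\theta)|$ is a constant times a product of at most $2L$ factors $|e^{i\theta}-\zeta_j|$. Each factor lies between $(1+|\zeta_j|)|\sin\frac{\theta-\theta_j}2|$ and $1+|\zeta_j|$, where $\theta_j=\arg\zeta_j$. Add arbitrary angles $\theta_j$ if there are fewer than $2L$ factors. The inequality of arithmetic and geometric means gives
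$$\Big(\frac{\max|T|}{|T(\theta)|}\Big)^{1/(4L)}\le\frac1{2L}\sum_{j=1}^{2L}\Big|\sin\frac{\theta-\theta_j}2\Big|^{-1/2}.$$
The right side has mean at most $2$ over the circle. So the mean of $|T|^{-1/(4L)}$ is at most $2|T(\theta^*)|^{-1/(4L)}$ for every $\theta^*$.

In spherical coordinates, $P$ is a trigonometric polynomial of degree at most $L$ in each of $D=\dim\Omega$ angles. Applying the last bound to one angle at a time, the mean of $|P|^{-1/(4L)}$ over $[0,2\pi]^D$ is at most $2^D(\max|P|)^{-1/(4L)}$. The angles of $\omega_1$ have a bounded density, so Markov's inequality finishes the proof. ∎

*Step 1: harmonic expansions.* Let $\mathcal E$ be the orthonormal system of products of spherical harmonics on $\Omega$ that depend only on $(x,y)$ or only on $(x,z)$. Let $\mathcal E_L$ consist of those of total degree at most $L$. Then $|\mathcal E_L|\le CL^d$ for $L\ge1$. By the addition theorem, the sum of $e(\omega)^2$ over the elements with given degrees in the factors equals the number of these elements.

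Consider a sphere of dimension $d'$ and radius $\rho$, and put $\varrho=\rho^2/\varepsilon$. By the Funk–Hecke formula (see [17]), the Gaussian kernel acts on harmonics of degree $\ell$ with the eigenvalue
$$e^{-2\varrho}\sum_{j\ge0}\frac{\varrho^{\ell+2j}}{j!\,\big(\frac{d'+1}2\big)_{\ell+j}},$$
where $(\cdot)_k$ is the rising factorial. Multiplying over the factors, and writing $\mathbf e=(e(\omega_i))_{i=1}^n$, we get
$$\mathbf W_1=\sum_{e\in\mathcal E}a_e\mathbf e\mathbf e^\top,\qquad\mathbf W_2=\sum_{e\in\mathcal E}b_e\mathbf e\mathbf e^\top,\qquad\mathbf G(t)=\sum_{e\in\mathcal E}a_e^{1-t}b_e^t\,\mathbf e\mathbf e^\top.$$
Here $a_e=0$ exactly when $e$ depends on $z$, and $b_e=0$ exactly when $e$ depends on $y$. All coefficients are at most $1$. Each nonzero coefficient $a_e$ or $b_e$ of total degree $\ell$ lies in
$$\big[C^{-\ell-1}/\ell!,\ C^{\ell+1}/\ell!\big].\tag{9}$$
In particular, in each of the three sums, the terms of degree greater than $L\ge1$ have total trace at most $nC^L/L!$.

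Let $\mathbf W_1^\circ$ be the sum of the terms of $\mathbf W_1$ that depend on $y$. Let $\mathbf W_2^\circ$ be the sum of the terms of $\mathbf W_2$ that depend on $z$. Apply superadditivity and monotonicity to this pair together with finitely many common terms, and pass to the limit. This gives
$$\Gamma(t)\succeq\mathbf G(t)+\mathbf W_1^\circ\#_t\mathbf W_2^\circ\succeq\mathbf G(t).\tag{10}$$

*Step 2: the upper bound.* We may assume that $n$ is large. Let $L=\lfloor c_0n^{1/d}\rfloor$ with a small constant $c_0$. Let $m=|\mathcal E_L|\le Cc_0^dn$, and let $\mathbf F$ have the columns $\mathbf e$, $e\in\mathcal E_L$.

By Lemma A.1 there is a constant $u_0\in(0,1)$ such that, for each nonzero $P\in\operatorname{span}\mathcal E_L$, one of the two sets $\{\pm P\ge u_0^{4L}\max|P|\}$ has probability at least $1/4$. The span has dimension $m$ and contains the constants, so these sets belong to a class of VC dimension at most $m$.

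The Vapnik–Chervonenkis inequality and Sauer's lemma [18, Chapters 12–13] bound the probability that some empirical frequency in such a class deviates by more than $\vartheta$ by $8(en/m)^me^{-n\vartheta^2/32}$. For $\vartheta=1/5$ and small $c_0$, this is at most $Ce^{-cn}$. Outside this event, every set in the class of probability at least $1/4$ contains a sample. For $P=\sum_e\theta_ee$ we then have
$$\|\mathbf F\theta\|\ge\max_i|P(\omega_i)|\ge u_0^{4L}\max|P|\ge u_0^{4L}\|\theta\|.$$

Apply Proposition 5.3 to $\mathbf W_1,\mathbf W_2$ with $\sigma=u_0^{4L}$ and $\delta=nC^L/L!$. Since $\log L!\ge cR$ and $L+\log n=o(R)$, we have $\delta\le\eta\le e^{-cR}$. By symmetry, let $t\le1/2$. Subadditivity of fractional powers gives
$$(a_e+\eta)^{1-t}(b_e+\eta)^t-a_e^{1-t}b_e^t\le\eta^ta_e^{1-t}+\eta^{1-t}b_e^t+\eta.\tag{11}$$
The right side is at most $\eta^ta_e^{1/2}+2\eta^{1/2}$. By (9), $\sum_ea_e^{1/2}e(\omega)^2\le C$. Also $\sum_{e\in\mathcal E_L}e(\omega)^2=m\le n$. Hence
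$$\Gamma(t)_{ii}-\mathbf G(t)_{ii}\le C\eta^t+2n\eta^{1/2}+\eta\le Ce^{-ctR}.$$
By (10) the difference $\Gamma(t)-\mathbf G(t)$ is positive semi-definite, so the same bound holds for all its entries.

*Step 3: the lower bound.* Since $\dim\mathcal M_z\ge1$, we can choose $n$ elements of $\mathcal E$ that depend on $z$ and have degree at most $L'$, where $L'\le Cn^{1/d_2}$. Let $\mathbf F'$ be the $n\times n$ matrix of their sampled values. Let $\Delta_i$ be the distance from row $i$ to the span of the other rows.

Condition on the other rows, and choose a unit vector $\theta$ orthogonal to them. Then $\Delta_i\ge|P(\omega_i)|$, where $P=\sum_e\theta_ee$ satisfies $\max|P|\ge1$. By Lemma A.1 with $u=n^{-2}$ and a union bound, all $\Delta_i$ are at least $n^{-8L'}$ with probability at least $1-C/n$.

Column $i$ of $(\mathbf F')^{-1}$ has norm $1/\Delta_i$; this is the negative second moment identity of [19]. Thus $\|(\mathbf F')^{-1}\|^2\le n^{16L'+1}$, and by (9),
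$$\mathbf W_2^\circ\succeq\frac{C^{-L'-1}}{L'!}\,\mathbf F'\mathbf F'^\top\succeq e^{-CR_2}\mathbf I.$$
Since $\mathbf W_1^\circ\preceq n\mathbf I$, this gives $\mathbf W_2^\circ\succeq e^{-CR_2}\mathbf W_1^\circ$ with a larger $C$. By (10) and monotonicity,
$$\Gamma(t)-\mathbf G(t)\succeq e^{-CtR_2}\,\mathbf W_1^\circ.$$
By the addition theorem, the diagonal entries of $\mathbf W_1^\circ$ all equal one positive constant that does not depend on $n$. This gives the term $ce^{-CtR_2}$. Exchanging the two measurements gives the other term. ∎

### Proof of Corollary 6.4

**(a)** For equal scales, $a_k$ and $b_k$ are fixed positive multiples of the $k$th eigenvalue of the Gaussian kernel on $\mathcal M_x$. So $\mathbf G(t)$ is a scalar multiple of $\mathbf W_x$, with entries in $[c,C]$. By Theorem 6.3, the entries of $\Gamma(t)$ agree with those of $\mathbf G(t)$ up to a relative error $Ce^{-c\tau R}$, which is at most $1/2$ when $\tau R\ge C$. Formula (3) increases this relative error by at most a constant factor, and it produces entries of size at most $C/n$. The bound in operator norm follows.

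**(b)** Let $\rho=\sqrt{(\log n)/n}$. By uniformity, the mean of $w_1(\omega,\omega_j)$ over $\omega_j$ is $a_0$ for every $\omega$. By Hoeffding's inequality, with probability at least $1-C/n$ we have $|q_i-a_0|\le C\rho$ for all $i$, and hence $|r_i-1|\le C\rho$. Thus $\mathbf K_1=\mathbf D\mathbf A\mathbf D$, where $\mathbf A=\mathbf W_1/(na_0)$ and $\mathbf D$ is diagonal with $\|\mathbf D-\mathbf I\|\le C\rho$.

For a unit vector $u$,
$$\Big|\sqrt{u^\top(\mathbf K_1+\delta\mathbf I)u}-\sqrt{u^\top(\mathbf A+\delta\mathbf I)u}\Big|\le\|\mathbf A^{1/2}(\mathbf D-\mathbf I)u\|\le C\rho,$$
and both roots are at least $\sqrt\delta\ge\rho$. So each of $\mathbf K_1+\delta\mathbf I$ and $\mathbf A+\delta\mathbf I$ is at most $1+C\rho/\sqrt\delta$ times the other. The same holds for $\mathbf K_2$ and $\mathbf B=\mathbf W_2/(nb_0)$. By monotonicity,
$$\|(\mathbf K_1+\delta\mathbf I)\#_t(\mathbf K_2+\delta\mathbf I)-(\mathbf A+\delta\mathbf I)\#_t(\mathbf B+\delta\mathbf I)\|\le C\rho/\sqrt\delta.$$

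Now form $\mathbf F$ from $\mathcal E_L$ with $L=\lceil\log n\rceil$, so that $m\le C\log^dn$. The entries of $\mathbf F^\top\mathbf F/n$ are averages of independent variables bounded by $m$. The mean of this matrix lies between $c\mathbf I$ and $C\mathbf I$ by the density bounds. By Hoeffding's inequality, $c\mathbf I\preceq\mathbf F^\top\mathbf F/n\preceq C\mathbf I$ with probability at least $1-C/n$.

For large $n$, the terms of degree greater than $L$ in $\mathbf A$, $\mathbf B$ and $\mathbf G(t)/n$ have total norm at most $C^L/L!\le\delta$. Apply Proposition 5.3 to $\mathbf A+\delta\mathbf I$ and $\mathbf B+\delta\mathbf I$, with $\mathbf F/\sqrt n$ in place of $\mathbf F$, coefficients $a_e/a_0$ and $b_e/b_0$, and remainder $2\delta$. Then $\eta\le C\delta$, and (11) for these coefficients gives
$$\Big\|(\mathbf A+\delta\mathbf I)\#_t(\mathbf B+\delta\mathbf I)-\frac{\mathbf G(t)}{n\,a_0^{1-t}b_0^t}\Big\|\le C\delta^\tau.$$
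Adding the two estimates completes the proof. ∎
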